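# How Much Exploration Does Robust Borrowing Require? Sharp Limits on the Oracle Property in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment estimates $K$ Gaussian means with known variance and gives each of them between $n$ and $n/h$ observations. The policymaker holds $L+1\ge2$ prior sources. She requires that her total mean squared error never exceed a fixed multiple $\Lambda>1$ of that of the sample means. We determine how accurate she can be when one source is unbiased, in the worst case over $n$, the sources and the policy rule. In units of $1/n$, and up to a cap of order $K$, the answer has order $\log(L+1)$ plus a price of adaptivity. The price is $\sqrt{K\log(e/(Kh^3))}$ when $Kh^3\le1$ and $\sqrt K\,e^{-\Theta(Kh^3)}$ otherwise. Non-adaptive allocations pay no such price. The lower bound covers every estimator, and an explicit estimator that does not know the policy rule attains it.

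## 1 Introduction

A policymaker who runs an adaptive experiment rarely starts from nothing. Earlier trials and expert forecasts may already contain the answer, or they may fail to carry over to her population. Finan and Pouzo (2021) treat each such source as a prior and average the resulting posteriors. Their average is robust, in that sources far from the truth lose their weight. It also has an oracle property: when all sources but one are sufficiently far from the truth, its concentration bound approaches that of the remaining source. These guarantees depend on the policy rule through its degree of exploration.

Their results leave two questions open. How close to the oracle can any procedure come, if the sources need not be separated and the procedure must never do much worse than ignoring them? And how much exploration does this take? We answer both for Gaussian outcomes.

**Setup.** The experiment has $K$ cells, such as treatments or treatment–covariate pairs. Assignment and stopping may depend on the data in any way, provided each cell ends with between $n$ and $n/h$ observations. Each of $L+1$ sources predicts the vector of cell means.

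**Performance Criteria.** We measure risk by total mean squared error, multiplied by $n$. An estimator is $\Lambda$-robust if, whatever the truth, its risk is at most $\Lambda$ times that of the sample means from the same experiment. We ask how small the risk of such an estimator can be when some source is unbiased. An oracle who knew the identity of that source would have risk zero. The sample means in a trial with $n$ units per cell have risk $K$.

**Main Findings.** Fix $\Lambda>1$ and let $L\ge1$. In the worst case over $n$, the sources and the policy rule, the best attainable risk has order

$$\min\{K,\ \log(L+1)+\text{price}\},\qquad \text{price}=\begin{cases}\sqrt{K\log\big(e/(Kh^3)\big)}&\text{if }Kh^3\le1,\\[2pt] \sqrt K\,e^{-\Theta(Kh^3)}&\text{if }Kh^3>1.\end{cases}$$

All constants, including those in the exponent, depend only on $\Lambda$.

There is thus an abrupt transition. With a fixed number of sources and $h=K^{-\beta}$, the risk is bounded for $\beta<1/3$ and has order $\sqrt{K\log K}$ for $\beta>1/3$. The cause is adaptivity and not imbalance: every allocation fixed in advance permits a risk of order $\log(L+1)$.

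The lower bound also holds for $\Lambda=1$, where the sources may do no harm at all. In that case we match it when $h\le K^{-1/3-\epsilon}$ and when $Kh^3$ exceeds a large multiple of $\log(2K)$.

**Contributions to the Literature.** The paper connects three bodies of work. The first concerns doing well at a few points while staying safe elsewhere. Bickel (1983), Brown and Low (1996), and Armstrong, Kline and Sun (2025) study this trade-off with fixed samples. With many means it largely disappears. George (1986) shrinks toward several targets while remaining minimax, and Leung and Barron (2006) aggregate estimators at a cost logarithmic in their number. Zhang, Ham and Jasin (2026) apply shrinkage to collections of past experiments. We show that adaptive sampling can restore the trade-off, and we find the degree of exploration at which it does so.

The second concerns estimation after adaptive sampling. Shin, Ramdas and Rinaldo (2019) bound the bias and risk of sample means. Ghosh, Nickerson and Sen (1987) improve on them under particular stopping rules, and Dimmery, Bakshy and Sekhon (2019) use shrinkage in online experiments. Rosenman and Hunter (2026) design experiments for shrinkage estimators, assuming that the arm-level estimates remain approximately normal. Adusumilli, Gu and Tao (2026) obtain empirical Bayes guarantees when the effects are drawn from a common distribution. Our upper bounds hold in finite samples, at every parameter and under every rule in the class. We know of no earlier lower bound in which adaptivity changes the order of the risk attainable by robust borrowing.

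The third supplies our tools. The scale $\sqrt K$ is familiar from honest confidence balls (Li, 1989) and signal detection (Baraud, 2002), and our estimator projects onto such a ball. One stage of our lower bound adapts the threshold decoder for random codes of Polyanskiy, Poor and Verdú (2011). For $\Lambda=1$ we use Stein's (1981) identity and George's sums of superharmonic functions.

**Organization of the Paper.** Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Setup

### 2.1 The Experiment

The policymaker (PM) wants to estimate the vector $\theta\in\mathbb R^K$ of cell means.

**Assumption 1.** The outcomes $Y_{j,i}$, for $j=1,\dots,K$ and $i\ge1$, are independent, and $Y_{j,i}\sim N(\theta_j,1)$.

### 2.2 The Policy Rule

At each step a policy rule either stops or picks a cell and observes its next outcome. It may use all past outcomes and independent randomization. Let $N_j$ be the final count in cell $j$, and let $\bar Y$ be the final vector of sample means.

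For $n\in\mathbb N$ and $h\in(0,1]$, let $\Pi(n,h)$ be the class of rules under which $n\le N_j\le n/h$ always holds for every $j$. We call $h$ the **degree of exploration**. A balanced randomized trial has $h=1$.

**Remark 2.1.** Any rule of Finan and Pouzo (2021) with horizon $T$ that gives every treatment–covariate pair at least $n=hT$ units belongs to $\Pi(n,h)$. Conversely, with $K$ treatments and one covariate value, every rule in $\Pi(n,h)$ is one of their rules, with horizon $Kn/h$. They bound average assignment probabilities with high probability, whereas we bound realized counts surely. △

### 2.3 Sources and Robustness

The PM has sources $\zeta^0,\dots,\zeta^L\in\mathbb R^K$, where $L\ge1$. Source $o$ is unbiased if $\theta=\zeta^o$. An estimator $\delta$ is any function of the observed history, and it may depend on the sources and the rule. Its risk is $R(\theta,\delta):=nE_\theta|\delta-\theta|^2$, where $|\cdot|$ is the Euclidean norm.

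**Definition 1 (Robustness).** For $\Lambda\ge1$, an estimator $\delta$ is $\Lambda$-robust under a given rule if $R(\theta,\delta)\le\Lambda R(\theta,\bar Y)$ for all $\theta\in\mathbb R^K$.

**Definition 2 (Oracle risk).**
$$\rho_\Lambda(K,L,h):=\sup_{n}\ \sup_{\zeta^0,\dots,\zeta^L}\ \sup_{\pi\in\Pi(n,h)}\ \inf_{\delta\ \Lambda\text{-robust under }\pi}\ \max_o R(\zeta^o,\delta).$$

**Remark 2.2.** An average of posterior means from finitely many proper Gaussian priors is not $\Lambda$-robust for any $\Lambda$. As $\theta_j\to\infty$, each posterior mean falls short of $\bar Y_j$ by at least a fixed fraction of $\bar Y_j-\max_o\zeta^o_j$, so the risk is unbounded. Definition 1 therefore asks for more than the robustness shown by Finan and Pouzo (2021). △

## 3 Analytical Results

From here on we multiply $\theta$, the sources and all estimators by $\sqrt n$, so that $R(\theta,\delta)=E_\theta|\delta-\theta|^2$. We write

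$$\ell:=\log(L+1),\qquad \xi:=Kh^3,\qquad D:=\min_o|\theta-\zeta^o|^2,\qquad \psi_\kappa(\xi):=\begin{cases}\sqrt{\log(e/\xi)}&\xi\le1,\\ e^{-\kappa\xi}&\xi>1.\end{cases}$$

The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

### 3.1 Lower Bound on the Oracle Risk

**Proposition 3.1.** For any $\Lambda\ge1$, $K\ge1$, $L\ge1$ and $h\in(0,1]$,
$$\rho_\Lambda(K,L,h)\ \ge\ c\min\big\{K,\ \ell+\sqrt K\,\psi_C(\xi)\big\}.$$

*Proof.* See Appendix B. ∎

The exponent $1/3$ comes from comparing two quantities. The first is the smallest risk that a rule can give the sample means. Suppose the rule has worked out $\theta_j$ and samples cell $j$ until the running mean crosses that value. It runs out of observations with probability of order $\sqrt h$, and then the squared error is of order $h$. The total risk is therefore of order $Kh^{3/2}$.

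The second is the squared size of a bias that can hide in the first $n$ observations per cell, which is of order $\sqrt K$. The two quantities agree when $Kh^3$ is of order one.

Our rule exploits the case $Kh^{3/2}\ll\sqrt K$. It searches a large list of sparse deviations from the source for one that fits the data. Even when the source is unbiased, noise often produces such a fit. The rule then stops sampling the cells involved, at a moment when the evidence is evenly balanced, and measures all other cells very accurately.

If the deviation is real, the sample means are accurate, so a robust estimator must follow them. It must then also follow them when the deviation is noise. Running the search in several groups of cells produces the logarithm.

### 3.2 Attaining the Bound

Let $X$ be the vector of means of the first $n$ observations in each cell. Under every rule in $\Pi(n,h)$, the PM observes $X$, and $X\sim N(\theta,I_K)$.

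**Example 1 (Projection Estimator).** Take a preliminary estimator $y$ and parameters $x\in[1,K/16]$ and $r_0\ge0$. Let $\zeta^{\hat o}$ be the source nearest to $X$, and put
$$W:=\big(|X-\zeta^{\hat o}|^2-K\big)_+,\qquad b:=4\sqrt{Kx},\qquad \hat r:=2W+4b+32\ell .$$
If $\hat r\le r_0$, report $\zeta^{\hat o}$. Otherwise report the projection of $y$ onto the ball with center $\zeta^{\hat o}$ and squared radius $\hat r$. △

**Proposition 3.2.** Let $\Lambda>1$. For any $K$, $n$, $h$ and sources, there is a single estimator $\delta$ that, under every rule in $\Pi(n,h)$, is $\Lambda$-robust and satisfies
$$R(\theta,\delta)\ \le\ C\min\big\{K,\ D+\ell+\sqrt K\,\psi_c(\xi)\big\}\qquad\text{for all }\theta .$$
It is either $\bar Y$ or the estimator of Example 1 with $y=\bar Y$.

*Proof.* See Appendix C. ∎

Setting $D=0$ matches Proposition 3.1. No separation between the sources is needed, and a slightly biased source costs only a multiple of its squared bias.

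The ball contains $\theta$ with high probability, and in that event projection cannot increase the error. Reporting the source itself is safe when $\hat r$ is small relative to $Kh^{3/2}$, since no rule makes the sample means more accurate than that.

**Corollary 3.1.** Fix $\Lambda>1$ and $L\ge1$, and let $K\to\infty$.

1. If $h=K^{-\beta}$ for a fixed $\beta\ge0$, then $\rho_\Lambda$ has order $1$ for $\beta<1/3$, order $\sqrt K$ for $\beta=1/3$, and order $\sqrt{K\log K}$ for $\beta>1/3$.
2. If $h\ge C(\log K/K)^{1/3}$, then $\rho_\Lambda$ stays bounded. If $h\le c(\log K/K)^{1/3}$, then eventually $\rho_\Lambda\ge K^{2/5}$.

*Proof.* Substitute in Propositions 3.1 and 3.2. ∎

The next corollary shows that unequal sample sizes alone do not create the price.

**Corollary 3.2.** Let $\Lambda>1$. If the counts $N_j\ge n$ are non-random, some $\Lambda$-robust estimator satisfies $\max_oR(\zeta^o,\delta)\le C\ell$.

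*Proof.* See Appendix C. ∎

### 3.3 Borrowing without Harm

**Proposition 3.3.** There is an absolute constant $C$ with the following property. For any $K$, $n$, $h$ and sources, some estimator is $1$-robust under every rule in $\Pi(n,h)$ and satisfies
$$R(\theta,\delta)\le C\min\big\{K,\ D+\ell+\sqrt{K\log(2/h)}\big\}\qquad\text{for all }\theta.$$
If $\xi\ge C\log(2K)$, the term $\sqrt{K\log(2/h)}$ can be dropped.

*Proof.* See Appendix D. ∎

These bounds match Proposition 3.1 when $\xi\ge C\log(2K)$. They also match it when $h\le K^{-1/3-\epsilon}$, with constants that depend on $\epsilon>0$. For $\Lambda=1$ we have not determined the order between these two ranges.

## 4 Conclusions

The oracle property can be freed from separation conditions and combined with a guarantee that holds at every parameter. How much accuracy survives depends on $Kh^3$. Above a multiple of $\log K$, an adaptive experiment can use an unbiased source as well as a randomized trial can, up to constants. Below one, some policy rules force every robust estimator to a risk of order at least $\sqrt K$.

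The lower bound uses a rule built for the purpose, with $n$ large, and its constants are far too small to guide a particular study. It limits every guarantee stated in terms of $(n,h)$ alone. Whether common rules such as Thompson sampling pay the same price remains open.

# Appendix

## A Notation and Preliminary Bounds

A cell is *at time $t$* when it has $tn$ observations. Let $\bar Y_j(t)$ be its rescaled mean at that time, defined whether or not the rule gets there. Let $t_j:=N_j/n\in[1,1/h]$.

The Gaussian process $\bar Y_j(t)-\theta_j$ has covariance $\min\{1/s,1/t\}$. We may therefore write
$$\bar Y_j(t)-\theta_j=B_j(1/t)$$
for independent standard Brownian motions $B_j$. Let $B_j^*:=\max_{s\le1}|B_j(s)|$. Doob's inequality gives $E(B_j^*)^2\le4$ and $E(B_j^*)^4\le C$. In particular, $R(\theta,\bar Y)\le4K$ under every rule.

Let $Z:=X-\theta$. Lemma 1 of Laurent and Massart (2000) states that $K-|Z|^2\ge2\sqrt{Ku}$ and $|Z|^2-K\ge2\sqrt{Ku}+2u$ each have probability at most $e^{-u}$. Hence
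$$P(K-|Z|^2>s)\le e^{-s^2/(4K)}\quad(s\ge0),\qquad P(|Z|^2-K>s)\le e^{-s^2/(16K)}\quad(0\le s\le4K).\tag{A.1}$$

**Lemma A.1.** There is an absolute constant $c_0\in(0,1)$ such that, for every rule in $\Pi(n,h)$ and every $\theta$,
$$R(\theta,\bar Y)\ge2c_0Kh^{3/2},\qquad P_\theta\big(|\bar Y-\theta|^2<c_0Kh^{3/2}\big)\le e^{-c_0K\sqrt h/4}.$$

*Proof.* Let $F_j$ be the event that $B_j(h)\ge2\sqrt h$ and $B_j(s)-B_j(h)\ge-\sqrt h$ for all $s\in[h,1]$. By independence of increments and the reflection principle,
$$P(F_j)\ge P(N(0,1)\ge2)\,P(|N(0,1)|\le\sqrt h)\ge2c_0\sqrt h .$$
On $F_j$ we have $(\bar Y_j-\theta_j)^2\ge h$, whatever the value of $t_j$. This gives the first claim. The events $F_j$ are independent, so the second follows from the Chernoff bound for a binomial variable falling below half its mean. ∎

## B Appendix for Section 3.1

We may assume that $1/h$ is an integer. Replacing $h$ by $1/\lfloor1/h\rfloor$ shrinks the class of rules and multiplies $\xi$ by at most $8$, which affects only the constants. Until the final proof, all sources equal $0$.

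Set $a:=16\sqrt\Lambda$ and $w_0:=\lceil8^4e^{6a^2}\rceil$. The construction has integer parameters $k\ge1$, $w\ge w_0$ and $1\le I\le J$, with $Jkw\le K$. Put
$$\lambda:=e^{3ka^2/4},\quad \gamma:=\exp(-ke^{2a^2}/w),\quad Q:=\lceil\gamma\lambda/16\rceil,\quad q:=Q/\lambda,\quad t_*:=32+\Big\lceil\frac{\log(K/h)}k\Big\rceil .$$
Since $e^{-k}\le\gamma\le1$, we have $\gamma/16\le q\le1$. We require $t_*\le1/(2h)$, and we verify this when choosing the parameters. The integer $n$ is taken large after everything else is fixed.

### B.1 The Policy Rule

Form $J$ disjoint *groups* of $kw$ cells, and split each group into $k$ blocks of $w$ cells. Any remaining cells belong to no group.

**Lemma B.1.** Each group contains $Q$ sets, each with one cell from every block, such that

1. $|S\cap S'|\le k/4$ for any two of them, and
2. $Q^{-1}\sum_S\sum_{S'\ne S}e^{2a^2|S\cap S'|}\le\lambda/4$.

*Proof.* Draw the sets independently and uniformly, so that each overlap is $\mathrm{Bin}(k,1/w)$. The first property fails with probability at most
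$$Q^22^kw^{-k/4}\le(2e^{3a^2/2}w^{-1/4})^k\le1/4.$$
Also $Ee^{2a^2|S\cap S'|}\le1/\gamma$, so the average in the second property has mean at most $(Q-1)/\gamma\le\lambda/16$. By Markov's inequality, that property fails with probability at most $1/4$. ∎

Fix such sets and call them *patterns*. For a pattern $S$, the likelihood ratio of $\theta=a1_S$ against $\theta=0$, with the cells of $S$ at time $t$, is
$$\mathrm{LR}_S(t):=\exp\Big\{t\sum_{j\in S}\big(a\bar Y_j(t)-a^2/2\big)\Big\}.$$
The rule first brings every cell to time $1$. It then has three stages.

**Search.** In each group, add one observation per cell at a time. Stop at the first $t\in[1,2]$ at which some pattern has $\mathrm{LR}_S(t)\ge\lambda$, or else at $t=2$. The group *selects* $S$ if, at that time, $S$ is its only pattern with $\mathrm{LR}_S(t)\ge\lambda$ and
$$\mathrm{LR}_S(t)\le2^{1/J}\lambda,\qquad \sum_{j\in S}(\bar Y_j(t)-a)^2\le32k.\tag{B.1}$$
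If at least $I$ groups select a pattern, let $\hat{\mathbf S}$ consist of the patterns selected by the first $I$ of them. Otherwise let $\hat{\mathbf S}$ be empty. Let $\mathcal C$ be the union of the patterns in $\hat{\mathbf S}$.

**Check.** Bring every cell outside $\mathcal C$ to time $t_*$. A cell is *high* if it has reached time $t_*$ and $\bar Y_j(t_*)>a/2$. A pattern is *flagged* if at least $k/2$ of its cells are high.

- If $\mathcal C\ne\emptyset$ and no pattern is flagged, *freeze* $\mathcal C$, meaning that its cells are never sampled again. Set $\check\theta_j:=0$ outside $\mathcal C$.
- Otherwise bring $\mathcal C$ to time $t_*$ as well and recompute the flags. Set $\check\theta_j:=a$ on the flagged patterns and $\check\theta_j:=0$ elsewhere.

**Finish.** Sample each unfrozen cell until the first $t\ge t_*$ at which $|\bar Y_j(t)-\check\theta_j|\le h$ or $t=1/h$.

This rule belongs to $\Pi(n,h)$.

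### B.2 Supporting Lemmas

**Lemma B.2.** For large $n$ and $\theta=0$, the groups select independently, each with probability at least $q/4$.

*Proof.* Independence holds because each search uses only its own group's data. Fix a group, and write $P_S$ for the law under $\theta=a1_S$. Under $P_S$ we have $\log\mathrm{LR}_S(t)\sim N(tka^2/2,\,tka^2)$. Consider three events.

- The event $\mathrm{LR}_S(1)<\lambda\le\mathrm{LR}_S(2)$ fails with probability at most $2P(N(0,1)>a/\sqrt{32})<0.01$.
- The $n$ increments of $\log\mathrm{LR}_S$ on $[1,2]$ are $N(ka^2/(2n),\,ka^2/n)$. For large $n$, all are at most $(\log2)/J$ with probability at least $0.99$.
- By Markov's inequality, $\sum_{j\in S}(B_j^*)^2\le32k$ with probability at least $7/8$.

All three hold with probability at least $3/4$. When they do, $S$ is selected unless another pattern's likelihood ratio reaches $\lambda$ by time $2$.

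Under $P_S$, the process $\mathrm{LR}_{S'}$ is a product of independent factors with mean at least one. It is thus a submartingale, and $E_S\mathrm{LR}_{S'}(2)=e^{2a^2|S\cap S'|}$. Doob's maximal inequality and Lemma B.1(2) give
$$\sum_SP_S(S\text{ is selected})\ge3Q/4-Q/4=Q/2 .$$
When $S$ is selected, the likelihood ratio at the end of the search is at most $2\lambda$. Hence $P_0(S\text{ is selected})\ge P_S(S\text{ is selected})/(2\lambda)$. Summing over $S$ gives $q/4$. ∎

Let $\mathbf S$ range over the $\binom JIQ^I$ collections of $I$ patterns from distinct groups. Let $\theta_{\mathbf S}$ equal $a$ on these patterns and $0$ elsewhere, and write $P_{\mathbf S}$ for the corresponding law. Let $A_{\mathbf S}$ be the event that $\hat{\mathbf S}=\mathbf S$ and $\mathcal C$ is frozen. These events are disjoint, and we denote their union by $A$.

**Lemma B.3.** There is an absolute constant $C_1$ such that, with $\eta:=C_1Kh^{3/2}\sqrt{t_*}$ and $n$ large,

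1. $R(\theta_{\mathbf S},\bar Y)\le32kI\,P_{\mathbf S}(A_{\mathbf S})+\eta$ for every $\mathbf S$, and
2. $P_0(A)\ge P(\mathrm{Bin}(J,q/4)\ge I)-K^{-7}$.

*Proof.* Let $G$ be the event that every pattern has fewer than $k/4$ cells with $|B_j(1/t_*)|\ge a/2$. A union bound and $a^2\ge256$ give
$$P(G^c)\le JQ\,2^k\big(2e^{-a^2t_*/8}\big)^{k/4}\le K\exp\big\{k\big(\tfrac34a^2+1-\tfrac1{32}a^2t_*\big)\big\}\le K(h/K)^8 .$$
If $\theta=0$ and $G$ holds, no pattern is flagged. Part 2 then follows from Lemma B.2.

Now let $\theta=\theta_{\mathbf S}$ and suppose $G$ holds. We claim that $\check\theta_j=\theta_j$ in every unfrozen cell, and that freezing occurs only on $A_{\mathbf S}$.

By Lemma B.1(1), a pattern in $\mathbf S\setminus\hat{\mathbf S}$ has at least $3k/4$ cells outside $\mathcal C$. More than $k/2$ of them are high, so it is flagged. Freezing therefore implies $\mathbf S\subseteq\hat{\mathbf S}$, and equality follows because both collections have $I$ members. In this case $\theta_j=0=\check\theta_j$ outside $\mathcal C$.

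If there is no freezing, every cell reaches time $t_*$, and every pattern in $\mathbf S$ is flagged. Any other pattern has at most $k/4$ cells with mean $a$ and fewer than $k/4$ other high cells, so it is not flagged. Thus $\check\theta=\theta$, which proves the claim.

On $G$, the squared error in an unfrozen cell is consequently at most
$$e_j:=h^2+B_j(h)^2\,1\big\{|B_j(1/t)|>h\text{ for all }t\in[t_*,1/h]\cap n^{-1}\mathbb N\big\}.$$
If $B_j$ has a zero in $[h,1/t_*]$, the indicator vanishes for large $n$ by continuity. Given $B_j(h)$, the reflection principle bounds the probability of no zero by
$$\frac{|B_j(h)|}{\sqrt{1/t_*-h}}\le|B_j(h)|\sqrt{2t_*}.$$
The reverse Fatou lemma gives $\limsup_nEe_j\le h^2+\sqrt{2t_*}\,E|B_j(h)|^3\le Ch^{3/2}\sqrt{t_*}$.

By (B.1), the frozen cells contribute at most $32kI$ on $A_{\mathbf S}$. Altogether,
$$|\bar Y-\theta_{\mathbf S}|^2\le32kI\,1_{A_{\mathbf S}}+\sum_je_j+1_{G^c}\sum_j(B_j^*)^2 .$$
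By the Cauchy–Schwarz inequality, the last term has mean at most $CKh^4$. Part 1 follows. ∎

**Lemma B.4.** For large $n$, every estimator that is $\Lambda$-robust under this rule satisfies
$$R(0,\delta)\ \ge\ 64kI\,P_0(A)-\binom JIq^I\eta .$$

*Proof.* The parameters $\theta_{\mathbf S}$ and $0$ differ only on the patterns in $\mathbf S$. On $A_{\mathbf S}$, those cells receive no observations after the search. By (B.1), the likelihood ratio $dP_{\mathbf S}/dP_0$ of the whole history therefore lies in $[\lambda^I,2\lambda^I]$ on $A_{\mathbf S}$. Robustness and Lemma B.3(1) give
$$\lambda^IE_0\big[|\delta-\theta_{\mathbf S}|^2;A_{\mathbf S}\big]\le R(\theta_{\mathbf S},\delta)\le\Lambda\big(64kI\lambda^IP_0(A_{\mathbf S})+\eta\big).$$
Moreover,
$$|\delta|^2\ge\tfrac12|\theta_{\mathbf S}|^2-|\delta-\theta_{\mathbf S}|^2=128\Lambda kI-|\delta-\theta_{\mathbf S}|^2 .$$
Integrate this over $A_{\mathbf S}$ under $P_0$ and sum over $\mathbf S$. The result is $R(0,\delta)\ge\Lambda\big(64kI\,P_0(A)-\binom JIq^I\eta\big)$. Since $\Lambda\ge1$ and $R\ge0$, the lemma follows. ∎

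### B.3 Proof of Proposition 3.1

**Step 1: the number of sources.** Take the rule with $N_j=n$ for all $j$. Let $d:=\min\{K,\lfloor\log_2(L+1)\rfloor\}\ge1$, and let the sources be the points of $\{-1,1\}^d\times\{0\}^{K-d}$, with repetitions if needed.

Under the uniform prior on these points, each of the first $d$ coordinates has Bayes risk equal to the same positive constant. Hence
$$\rho_\Lambda\ge c\min\{K,\ell\}\ge c'>0.\tag{B.2}$$
It remains to show that $\rho_\Lambda\ge c\min\{K,\sqrt K\psi_C(\xi)\}$. By (B.2), this holds when $K$ is below any fixed $K_0$. It also holds when $\xi>\log K>1$, provided $C\ge1/2$. We treat the remaining range in two steps, choosing first a small constant $\xi_1$ and then a large $K_0$.

**Step 2: $\xi\le\xi_1$.** Take
$$J:=\Big\lfloor\min\Big\{\tfrac18\log_2\tfrac1\xi,\ \frac K{w_0^2}\Big\}\Big\rfloor,\qquad k:=\Big\lfloor\frac{\sqrt{K/J}}{w_0}\Big\rfloor,\qquad w:=w_0k,\qquad I:=\lceil J/400\rceil .$$
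Then $k\ge1$ and $Jkw\le K$. Also $\gamma\ge1/e$, so $q/4\ge1/200$. For $\xi_1$ small and $K_0$ large, $J$ is large enough that Lemma B.3(2) and Chebyshev's inequality give $P_0(A)\ge1/2$.

We have $\log(K/h)=\frac43\log K+\frac13\log(1/\xi)$ and $k\ge\max\{1,c\sqrt{K/\log(1/\xi)}\}$. It follows that $t_*\le C\log(1/\xi)$. For $\xi_1$ small, this is at most $\xi^{-1/3}/2\le1/(2h)$, as required.

Since $\binom JIq^I\le2^J\le\xi^{-1/8}$ and $Kh^{3/2}=\sqrt{K\xi}$, Lemma B.4 yields
$$\rho_\Lambda\ge c\sqrt{KJ}-C\sqrt K\,\xi^{3/8}\sqrt{\log(1/\xi)} .$$
For $\xi_1$ small, the second term is at most half the first. Hence $\rho_\Lambda\ge c\min\{K,\sqrt{K\log(e/\xi)}\}$.

**Step 3: $\xi_1<\xi\le\log K$.** Take $I=J=1$, $k:=\lceil C_1\sqrt{33K\xi}\rceil$ and $w:=\lfloor K/k\rfloor$. For $K_0$ large we have $w\ge w_0$, $t_*=33\le1/(2h)$ and $k/w\le C\xi$. Thus $\eta\le k$ and $q\ge ce^{-C\xi}$. Lemmas B.3(2) and B.4 give
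$$\rho_\Lambda\ge64k(q/4-K^{-7})-qk\ge c\sqrt K\,e^{-C\xi}-1 .$$
The subtracted constant is absorbed using (B.2). For $\xi_1<\xi\le1$, both $e^{-C\xi}$ and $\sqrt{\log(e/\xi)}$ lie between positive constants. This completes the proof. ∎

## C Appendix for Section 3.2

Let $\delta$ be the estimator of Example 1. Write $v_o:=\theta-\zeta^o$, $d_o:=|v_o|^2$ and $\hat d:=d_{\hat o}$, and define
$$H:=(\hat d-\hat r)_+,\qquad U:=\max_o\big(-2\langle Z,v_o\rangle-d_o/4\big)_+ .$$
Each $2\langle Z,v_o\rangle$ is $N(0,4d_o)$, and $(s+d/4)^2/(8d)\ge s/16+d/128$ for $d>0$. Therefore
$$P(U>s)\le(L+1)\,e^{-s/16-D/128}\qquad(s\ge0).\tag{C.1}$$

**Lemma C.1.** For any preliminary estimator $y$,
$$|\delta-\theta|^2\le|y-\theta|^2+2H+r_0\,1\{D<2r_0,\ |y-\theta|^2<r_0\}.$$
Moreover, $EH\le36\sqrt K\,e^{-x-D/(128K)}$.

*Proof.* Suppose first that $\hat r>r_0$. If $y$ lies in the ball, then $\delta=y$. Otherwise let $s:=|y-\zeta^{\hat o}|>\sqrt{\hat r}$. Expanding the squares and applying the Cauchy–Schwarz inequality,
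$$|\delta-\theta|^2-|y-\theta|^2\le\big(s-\sqrt{\hat r}\big)\big(2\sqrt{\hat d}-s-\sqrt{\hat r}\big)\le\big(\sqrt{\hat d}-\sqrt{\hat r}\big)_+^2\le H .$$

Suppose next that $\hat r\le r_0$, so the squared error is $\hat d$. If $\hat d\ge2\hat r$, then $\hat d\le2H$. If not, then $D<2r_0$ and $\hat d\le r_0+H$. This proves the first claim.

For the second, put $V:=K-|Z|^2$. Then
$$W\ge|Z+v_{\hat o}|^2-K\ge\tfrac34\hat d-V-U\ge\tfrac12\hat d+\tfrac14D-V-U .$$
Hence $H\le2(V-b-D/4)_++2(U-b-16\ell)_+$. Integrating the tails in (A.1) and (C.1) gives
$$EH\le2\sqrt{\pi K}\,e^{-(b+D/4)^2/(4K)}+32\,e^{-b/16-D/128}.$$
Since $1\le b\le K$ and $b^2=16Kx$, both exponents are at most $-x-D/(128K)$. ∎

**Lemma C.2.** For any $y$, we have $R(\theta,\delta)\le C(D+\ell+\sqrt{Kx})$. If $r_0=16b\le K$, then $R(\theta,\delta)\le C(D+\ell+\sqrt Ke^{-x})$.

*Proof.* Let $o^*$ attain $D$, and put $D':=|D+2\langle Z,v_{o^*}\rangle|$ and $W_0:=(|Z|^2-K)_+$. Then $ED'\le2D+1$ and $EW_0^2\le2K$.

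The source $\hat o$ is at least as close to $X$ as $o^*$ is. This gives $\frac34\hat d\le U+D'$ and $W\le W_0+D'$. By (C.1), $EU\le16\ell+16$, so $E\hat d\le C(D+\ell)$. With $\Gamma:=2D'+32\ell$, we also have
$$\hat r\le2W_0+4b+\Gamma,\qquad |\delta-\theta|^2\le2\hat d+2\hat r\,1\{\hat r>r_0\}.$$
Taking expectations proves the first bound.

If $r_0=16b$ and $\hat r>r_0$, then $4b<\hat r/4$, so $\hat r\le\frac43(2W_0+\Gamma)$. Either $\hat r\le3\Gamma$, or $\hat r\le6W_0$ and hence $W_0>r_0/6$. By the Cauchy–Schwarz inequality and (A.1),
$$E[\hat r;\hat r>r_0]\le3E\Gamma+6\sqrt{2K}\,e^{-r_0^2/(1152K)}.$$
Since $x=r_0^2/(4096K)$, the second bound follows. ∎

*Proof of Proposition 3.2.* Take $y=\bar Y$ and $r_0:=\min\{1,\Lambda-1\}\,c_0\sqrt{K\xi}$. Suppose $x$ satisfies
$$72\sqrt K\,e^{-x}\le r_0.\tag{C.2}$$
Lemmas C.1 and A.1 then give $R(\theta,\delta)\le R(\theta,\bar Y)+2r_0\le\Lambda R(\theta,\bar Y)$. So $\delta$ is $\Lambda$-robust, and its risk is at most $4\Lambda K$. Let $\xi_0$ be a large constant.

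If $\xi>\xi_0$, take $x:=r_0^2/(4096K)$, which is a constant multiple of $\xi$. For $\xi_0$ large, $x\in[1,K/16]$ and (C.2) holds. Also $r_0=16b\le K$, so the second bound of Lemma C.2 gives the result.

If $\xi\le\xi_0$, take $x:=\max\{1,\log(72\sqrt K/r_0)\}$. Then (C.2) holds and $\sqrt x\le C\psi_c(\xi)$. When $x\le K/16$, apply the first bound of Lemma C.2. When $x>K/16$, use $\bar Y$ instead, whose risk is at most $4K\le16\sqrt{Kx}$. ∎

*Proof of Corollary 3.2.* For each $i\ge0$, apply Proposition 3.2 with parameters $(2^in,1/2)$ to the cells with $2^in\le N_j<2^{i+1}n$. Robustness is preserved when the risks are added. For every number $K'$ of cells, $\min\{K',\ell+\sqrt{K'}\psi_c(K'/8)\}\le C\ell$. So the $i$th set of cells contributes at most $C2^{-i}\ell$ to the risk at any source. ∎

## D Appendix for Section 3.3

All constants in this appendix are absolute. If $K\le2$ or $\ell>K$, the estimator $\bar Y$ satisfies Proposition 3.3. Assume otherwise, and define
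$$p:=\frac{K-2}2,\qquad s_o(z):=K+|z-\zeta^o|^2,\qquad u:=\sum_os_o^{-p},\qquad F:=\nabla\log u .$$
The field $F$ is a convex combination of the fields $\nabla\log s_o^{-p}$, so $|F|\le\sqrt K/2$. Take as preliminary estimator
$$y_j:=\bar Y_j+c_0h^2t_jF_j(X).$$

**Lemma D.1.** Under every rule in $\Pi(n,h)$, we have $|y-\bar Y|^2\le c_0Kh^{3/2}/4$ and
$$R(\theta,\bar Y)-R(\theta,y)\ge ch^2K\,e^{-D/(128K)}.$$

*Proof.* The first claim follows from $ht_j\le1$ and the bound on $F$.

Let $\varepsilon_{j,i}$ be the standard normal noise in $Y_{j,i}$. Then
$$t_j(\bar Y_j-\theta_j)=Z_j+n^{-1/2}\sum_{n<i\le n/h}1\{N_j\ge i\}\,\varepsilon_{j,i}.$$
For $i>n$, the variable $\varepsilon_{j,i}$ is independent of the pair $(X,1\{N_j\ge i\})$. Hence $E[t_j(\bar Y_j-\theta_j)\mid X]=Z_j$. Using $ht_j\le1$ and then Stein's identity $E\langle F(X),Z\rangle=E\operatorname{div}F(X)$,
$$R(\theta,y)-R(\theta,\bar Y)\le c_0h^2E\big[2\operatorname{div}F+|F|^2\big]\le2c_0h^2E[\Delta u/u],$$
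where all functions are evaluated at $X$.

Direct differentiation gives $\Delta s_o^{-p}=-(K-2)K^2s_o^{-p-2}$. By the power mean inequality,
$$\frac{\sum_os_o^{-p-2}}{\sum_os_o^{-p}}\ge\Big(\frac u{L+1}\Big)^{2/p}\ge e^{-12}\big(\min_os_o\big)^{-2},$$
where the last step uses $\ell\le K$ and $K\ge3$. Finally, $E\min_os_o(X)\le2K+D$. Jensen's inequality therefore bounds the gain below by $ch^2K(2+D/K)^{-2}$, which implies the claim. ∎

*Proof of Proposition 3.3.* We use Example 1 with this $y$. By Lemmas C.1 and D.1, there is a constant $C_2\ge1$ such that $2EH$ is at most half the gain in Lemma D.1 whenever $x\ge C_2+2\log(1/h)$.

For the first bound, take $r_0=0$ and $x=C_2+2\log(1/h)$. If $x>K/16$, use $\bar Y$ instead. Otherwise $\delta$ is $1$-robust by Lemma C.1, and Lemma C.2 bounds its risk. Any $1$-robust estimator also has risk at most $4K$.

Now suppose $\xi\ge C\log(2K)$ with $C$ large. This forces $K$ to be large and $h\ge K^{-1/3}$. Take $r_0:=c_0Kh^{3/2}/4$ and $x:=r_0^2/(4096K)$. Then $C_2+2\log(1/h)\le x\le K/16$ and $\sqrt Ke^{-x}\le1$. Lemma C.2 gives $R(\theta,\delta)\le C(D+\ell)$.

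It remains to control the last term in Lemma C.1, which vanishes unless $D<2r_0\le K$. Since $|y-\bar Y|^2\le r_0$, the event $|y-\theta|^2<r_0$ implies $|\bar Y-\theta|^2<4r_0$. By Lemma A.1, the term has mean at most $K\exp(-c_0K^{5/6}/4)$. For $D\le K$, the gain in Lemma D.1 is at least $cK^{1/3}$, so this mean is less than half the gain when $K$ is large. Hence $\delta$ is $1$-robust. ∎
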